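\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\blend}{\textsc{Blend}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mixed-Criticality Scheduling with Degraded Quality Guarantees on Convex Platforms: Golden-Ratio Speedup for Two Levels and $(1+o(1))\sqrt{2L}$ for $L$ Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixed-criticality system with degraded quality guarantees, an overrun reduces the budgets or extends the deadlines of less critical jobs. We reduce the scheduling of such a system to the separate scheduling of its criticality levels. The reduction applies to independent jobs with arbitrary windows on any convex platform, such as identical, uniform or unrelated processors with free preemption and migration. It also applies to constrained-deadline sporadic tasks with mode-independent periods, given an online scheduler for each level. The resulting algorithm runs a weighted sum of the per-level schedules, with weights that depend only on the current mode.

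Suppose that each level is schedulable on its own at unit speed. For two levels, speed $(1+\sqrt5)/2$ suffices. If deadlines are unchanged and every job keeps a fraction $\lambda$ of its budget, speed $(1+\sqrt{5-4\lambda})/2$ suffices. Both factors are optimal for every number of identical processors. For $L$ levels, speed $\sqrt{2L}+O(\log L)$ suffices, and some convex platforms require at least $\sqrt{2L}-1$. We also show that the EDF-VD utilization test of Liu et al.\ is unsafe, and we prove a correct test for implicit-deadline imprecise tasks on one processor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Embedded platforms increasingly host functions that are certified to different levels of assurance. In the \emph{mixed-criticality} (MC) model of Vestal \cite{vestal}, a job has one execution budget per level. The usual response to an overrun is to enter a higher mode and cancel the less critical jobs. Many applications cannot tolerate cancellation. The \emph{imprecise} MC (IMC) model \cite{burns13} therefore keeps these jobs with smaller budgets, and the \emph{elastic} MC (EMC) model \cite{su13} gives them more time.

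Liu et al.\ \cite{liu16} asked how much processor speed such guarantees cost, and how the cost depends on the amount of service that is kept. They studied two levels, one processor, implicit deadlines and the algorithm EDF-VD. Their question makes sense without any of these restrictions. A designer has a normal mode and some degraded modes, and can schedule each of them on its own. How much faster must the platform be when the mode that applies is discovered only through overruns?

With $L$ levels, speed $L$ is enough, because all $L$ schedules can then run side by side. Better bounds have relied on priority orders on one processor, or on constant execution rates. For jobs with arbitrary windows on a multiprocessor, we know of no published bound below $L$, even when $L=2$ and less critical jobs are cancelled.

We answer the question with an algorithm, \blend, that treats the per-level schedulers as black boxes. It needs independent jobs and a platform that can be time-shared freely, so that the feasible rate vectors form a convex set. For sporadic tasks, deadlines must be constrained, periods must not depend on the mode, and the per-level schedulers must be online. Under these assumptions, our results are as follows.
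\begin{itemize}
\item Let two levels be separately schedulable at speeds $\ell_1$ and $\ell_2$. Then \blend\ is correct at unit speed if
\[(1-\lambda)\ell_1^2+\ell_2\le1 .\]
Here $\lambda$ is a fraction of its budget that every job keeps, and $\lambda=0$ is used if deadlines are extended. No better test in these parameters exists for any number of identical processors (Theorems~\ref{thm:test} and~\ref{thm:exact}).

\item For two-level IMC workloads, we find the optimal speedup factor exactly, as a function of the per-job budget ratios (Theorem~\ref{thm:speedup}). It is the same for every number of identical processors, and its maximum is the golden ratio $\varphi=(1+\sqrt5)/2$.

\item For $L$ levels, the optimal factor over all convex platforms lies between $\sqrt{2L}-1$ and $\sqrt{2L}+\ln L+\frac12$. For three levels it is exactly $2.095\ldots$ (Theorem~\ref{thm:levels}). These lower bounds use a specially constructed platform.
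\end{itemize}

We also revisit the setting of \cite{liu16}. A three-task example shows that its main test accepts task sets on which EDF-VD misses a deadline. Theorem~\ref{thm:edfvd} gives a correct test for implicit-deadline IMC tasks on one processor, under which the speedup bound $4/3$ still holds.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:analysis} and~\ref{sec:speedup} give the test and the speedup factor for two levels. Sections~\ref{sec:levels} and~\ref{sec:elastic} treat more levels and elastic degradation, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

MC scheduling is surveyed in \cite{survey}. The closest results to ours concern jobs on one processor, with cancellation. Baruah et al.\ \cite{jobs} show that the priority assignment OCBP has speedup factor $\varphi$ for two levels and that no online algorithm does better. For $L$ levels, the factor of OCBP is the root of $s^L=(1+s)^{L-1}$, which is $2.148$ for $L=3$ and grows as $\Theta(L/\log L)$. Li and Baruah \cite{load} give the test $\ell_1^2+\ell_2\le1$ for OCBP. Our test coincides with theirs on one processor when $\lambda=0$. Our two-level lower bounds adapt the two-job instance of \cite{jobs}.

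For implicit deadlines and two levels, EDF-VD attains the optimal factor $4/3$ on one processor \cite{edfvd}. On identical multiprocessors, MC-Fluid \cite{mcfluid} gives each task one constant rate per mode and also attains $4/3$ \cite{mcf}. A similar method handles jobs with a common window \cite{makespan}. Constant rates were applied to reduced budgets in \cite{bbg,pathan}. They do not give a bounded factor for arbitrary windows, since the total density of a feasible job set is unbounded. The journal version \cite{liu18} of \cite{liu16} adds a demand-based uniprocessor test for constrained deadlines.

\blend\ builds on two earlier ideas: rates that depend on the mode \cite{mcfluid}, and one scheduling table per mode \cite{tt}. The tables in \cite{tt} are constructed to be compatible, and only one is active at a time. Ours are constructed independently, and several are active in each mode. The description of a platform by a convex set of rates follows Im et al.\ \cite{polytope}.

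\section{Preliminaries}
\label{sec:prelim}

\subsection{Workload Model}

There are $L$ criticality levels. A job $J_i$ has a release time $r_i$ and a criticality $\chi_i\in\{1,\dots,L\}$. For each level $k$ it has a budget $C_i^k\ge0$ and a deadline $d_i^k$, where
\begin{gather*}
C_i^1\le\dots\le C_i^{\chi_i}\ge\dots\ge C_i^L,\\
r_i<d_i^1\le\dots\le d_i^L .
\end{gather*}
Budgets up to level $\chi_i$ are execution time estimates, and later budgets specify degraded service. In the IMC model, all deadlines of a job are equal. The classical model has, in addition, $C_i^k=0$ for $k>\chi_i$. The actual \emph{demand} $e_i\in[0,C_i^{\chi_i}]$ becomes known only when the job signals completion. Jobs are independent.

A \emph{workload} is either a finite job set whose parameters are known in advance, or a sporadic task set. In the latter case, all relative deadlines of a task are at most its period, and the period is the same in all modes. A scheduler is \emph{online} if it is deterministic and uses only the workload description and the releases and completions seen so far.

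\subsection{Platform Model}

A \emph{convex platform} specifies, for each time $t$, a set $P_t$ of nonnegative rate vectors, with one coordinate per job or task. The set is compact, convex and closed under decreasing coordinates. A schedule at speed $s$ is a measurable choice of a vector in $sP_t$ at each time. The platform is \emph{static} if $P_t$ does not depend on $t$.

For $M$ identical processors,
\[P_t=\Big\{\rho:\ 0\le\rho_i\le1,\ \sum\nolimits_i\rho_i\le M\Big\}.\]
For uniform or unrelated processors, $P_t$ is the convex hull of the rate vectors of all partial one-to-one assignments of jobs to processors.

\subsection{Execution Semantics}

The system starts in mode 1. In mode $k$ the following rules apply.
\begin{itemize}
\item If a released job with $\chi_i>k$ has received $C_i^k$ units and is not complete, the mode becomes $k+1$. Several switches can occur at one instant. The mode at that instant is the last one reached.
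\item A job with $\chi_i\le k$ that has received at least $C_i^k$ units is suspended.
\end{itemize}
Let $m$ be the smallest index such that the mode at time $d_i^m$ is at most $m$. Since modes only increase, that mode equals $m$. We say that $J_i$ is \emph{due in mode $m$}. It is \emph{served} if it receives at least $\min(e_i,C_i^m)$ units by $d_i^m$. A scheduler is \emph{correct} if it always serves every job. For two levels and equal deadlines, these are the IMC semantics of \cite{liu16}.

A \emph{behavior} is a choice of demands. It has \emph{level at most $k$} if $e_i\le C_i^k$ whenever $\chi_i>k$.

\begin{proposition}
\label{prop:complete}
In a behavior of level at most $k$, a correct scheduler completes every job with $\chi_i\ge k$ by $d_i^k$.
\end{proposition}
\begin{proof}
The mode never exceeds $k$, so the job is due in a mode $m\le k\le\chi_i$. If it is incomplete at $d_i^m$, then $e_i>C_i^m$ and it has received $C_i^m$ units. This implies $m<\chi_i$, so the mode at $d_i^m$ exceeds $m$, a contradiction.
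\end{proof}

Our lower bounds in Sections~\ref{sec:speedup}--\ref{sec:elastic} use only this consequence of correctness.

\subsection{An Illustrative Example}
\label{sec:example}

Degraded guarantees create a difficulty that cancellation does not. Before a switch, a scheduler may postpone work that will remain mandatory in favor of work that will not.

Consider EDF-VD for two levels, LO and HI. It multiplies the relative deadlines of HI tasks by a factor $x\in(0,1]$ until the switch, and otherwise follows EDF. Let $U_X^Y$ be the total utilization of the tasks of criticality $X$ in mode $Y$. Theorem~3 of \cite{liu16} states that EDF-VD is correct on one processor if
\begin{equation}
\label{eq:liu}
\frac{U_{HI}^{LO}}{1-U_{LO}^{LO}}\le x\le\frac{1-U_{HI}^{HI}-U_{LO}^{HI}}{U_{LO}^{LO}-U_{LO}^{HI}},
\end{equation}
provided that both denominators and the right numerator are positive.

\begin{table}[h]
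\centering
\caption{A task set accepted by (\ref{eq:liu})}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
Task & Criticality & $C^{LO}$ & $C^{HI}$ & $T=D$\\\hline
$\tau_1$ & LO & 495 & 0 & 990\\\hline
$\tau_2$ & LO & 400 & 400 & 1000\\\hline
$\tau_3$ & HI & 1 & 50 & 100\\\hline
\end{tabular}
\end{table}

For Table~\ref{tab:example}, condition (\ref{eq:liu}) reads $0.1\le x\le0.2$. Release all tasks periodically from time 0, and let the LO jobs demand their full budgets. Let the first five jobs of $\tau_3$ demand 1 unit each and the next five 50 units each. For every $x$, the interval $[0,500]$ is filled by $\tau_1$ and $\tau_3$. Then $400+250$ units are due within $[500,1000]$, so a deadline is missed.

The gap is in Proposition~3 of \cite{liu16}. Its minimality argument discards jobs released before a certain instant, although such a job, here that of $\tau_2$, may still need service after the switch. The same run refutes the EMC version of the test: let $\tau_1$ keep its budget and stretch its period to 99000, and leave $\tau_2$ unchanged. Appendix~II gives a correct IMC test.

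\section{Schedulability Analysis}
\label{sec:analysis}

\subsection{The Algorithm}

\begin{definition}
The \emph{level-$k$ projection} of a workload is the ordinary real-time workload in which each job $J_i$ has size $C_i^k$ and deadline $d_i^k$. It is \emph{schedulable at speed $\ell$} if an online scheduler meets all its deadlines at that speed.
\end{definition}

Let $S_k$ schedule the level-$k$ projection at speed $\ell_k>0$, and let $S_k(t)\in\ell_kP_t$ be its rate vector at time $t$. For a finite job set, $S_k$ is just a table. For sporadic tasks, it is simulated on the actual releases. The simulation always gives $J_i$ the size $C_i^k$, and it ignores actual completions and mode switches.

\blend\ is specified by a nonnegative $L\times L$ matrix $A$. In mode $k$, it offers the jobs the rate vector
\begin{equation}
\label{eq:blend}
\sum_{j=1}^L A_{kj}\,S_j(t).
\end{equation}
A rate offered to a completed or suspended job is left unused. By convexity, (\ref{eq:blend}) is feasible at speed
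\begin{equation}
\label{eq:speed}
\max_k\ \sum_{j=1}^L A_{kj}\,\ell_j .
\end{equation}
This is the only property of the platform that we use. The rest of the analysis concerns one job at a time.

\subsection{Low Criticality Mode}

For $\lambda\in[0,1)$, we say that a two-level workload \emph{retains $\lambda$} if either $\lambda=0$, or every job has $d_i^1=d_i^2$ and $C_i^2\ge\lambda C_i^1$.

\begin{lemma}
\label{lem:low}
If the workload retains $\lambda$ and $A_{11}+\lambda A_{12}\ge1$, then \blend\ serves every job that is due in mode 1.
\end{lemma}
\begin{proof}
The system is in mode 1 until $d_i^1$. By then $S_1$ has allotted $C_i^1$ to the job, and $S_2$ has allotted at least $\lambda C_i^1$. The job is therefore offered at least $(A_{11}+\lambda A_{12})C_i^1$.
\end{proof}

\subsection{High Criticality Modes}

The schedules $S_j$ are unrelated, so $S_2$ may have finished with a job long before the switch to mode 2. Following $S_2$ faster after the switch does not help that job. However, the job received a share of $S_2$'s allotment without exceeding $C_i^1$. This bounds $C_i^1$ from below, and so $S_1$ has service to offer. For this reason \blend\ keeps running lower-level schedules after a switch. The next lemma makes the argument precise for any number of levels.

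\begin{lemma}
\label{lem:key}
Fix a mode $m$. Let $\omega_1,\dots,\omega_m\ge0$ with $\omega_m>0$, and put $\Omega_k=\omega_k+\dots+\omega_m$. If
\begin{equation}
\label{eq:cert}
\Omega_kA_{kj}\ge\omega_j\qquad\text{for all }j,k\le m,
\end{equation}
then \blend\ serves every job that is due in mode $m$.
\end{lemma}
\begin{proof}
Suppose that such a job is not served, and drop its index. For $k\le m$, let $I_k$ be the possibly empty part of $[r,d^m]$ spent in mode $k$. Let $x_k$ be the execution that the job receives in $I_k$, and let $R_k=x_1+\dots+x_k$.

The job is incomplete at $d^m$, and $R_m<C^m$. For $k<\chi$ with $k\le m$, the switching rule gives $R_k\le C^k$. For $\chi\le k\le m$, we have $R_k\le R_m<C^m\le C^k$. Thus
\begin{equation}
\label{eq:caps}
R_k\le C^k\quad(k<m),\qquad R_m<C^m,
\end{equation}
and the job is never suspended. It therefore uses all the service that it is offered.

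Let $y_{kj}$ be the amount that $S_j$ allots to the job in $I_k$. By (\ref{eq:blend}), $x_k\ge\sum_{j\le m}A_{kj}y_{kj}$. For $j\le m$ we have $d^j\le d^m$, so $\sum_{k\le m}y_{kj}\ge C^j$. Using (\ref{eq:caps}) and then (\ref{eq:cert}), we obtain
\begin{align*}
\sum_{j\le m}\omega_jC^j&>\sum_{j\le m}\omega_jR_j=\sum_{k\le m}\Omega_kx_k\\
&\ge\sum_{j,k\le m}\Omega_kA_{kj}y_{kj}\\
&\ge\sum_{j\le m}\omega_j\sum_{k\le m}y_{kj}\ge\sum_{j\le m}\omega_jC^j .
\end{align*}
This is a contradiction.
\end{proof}

The two lemmas together give the test.

\begin{theorem}
\label{thm:test}
Consider a two-level workload that retains $\lambda$, on any convex platform. Let its projections be schedulable at speeds $\ell_1,\ell_2>0$. If
\begin{equation}
\label{eq:test}
(1-\lambda)\ell_1^2+\ell_2\le1,
\end{equation}
then \blend\ is correct at unit speed with
\[
A=\begin{pmatrix}1-\lambda p&p\\ 1/p-1&1\end{pmatrix},\qquad p=\frac{\ell_1}{1+\ell_1-\ell_2}.
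\]
\end{theorem}
\begin{proof}
Since $\ell_2\le1$, we have $0<p\le1$, so $A$ is nonnegative. Lemma~\ref{lem:low} covers mode 1. For mode 2, apply Lemma~\ref{lem:key} with $\omega=(1/p-1,\,1)$, so that $\Omega=(1/p,\,1)$. We have $\Omega_1A_{11}=1/p-\lambda\ge\omega_1$, and the other three conditions in (\ref{eq:cert}) hold with equality.

By (\ref{eq:speed}), mode 2 needs speed $(1/p-1)\ell_1+\ell_2=1$. Mode 1 needs speed
\[
(1-\lambda p)\ell_1+p\ell_2=\frac{\ell_1+(1-\lambda)\ell_1^2}{1+\ell_1-\ell_2},
\]
which is at most 1 by (\ref{eq:test}).
\end{proof}

\subsection{Implementation}

Consider $n$ jobs on identical, uniform or unrelated processors. By averaging, each $S_k$ can be taken constant between consecutive releases and deadlines. The least $\ell_k$ and a matching $S_k$ are then given by a linear program of polynomial size, as in \cite{ll78}.

In this case \blend\ needs only finitely many preemptions. End a time slice at the next release, the next deadline, or the next instant at which a job would exhaust its current budget at the current rates. This instant is known when the slice begins, and there are $O(nL)$ slices. Within a slice, realize (\ref{eq:blend}) by a finite sequence of assignments of jobs to processors, and act on any overrun when the slice ends. At every slice boundary, and hence at every deadline, the mode and the execution of each job agree with the fluid schedule.

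\section{Speedup Factor}
\label{sec:speedup}

\begin{definition}
\label{def:speedup}
A class of workloads and platforms has \emph{speedup factor} $f$ if every member whose projections are all schedulable at unit speed has a correct online scheduler at speed $f$. The \emph{optimal} factor is the infimum of these $f$.
\end{definition}

For finite job sets, and on one processor, this is the usual comparison with a clairvoyant scheduler that knows the level of the behavior from the start \cite{jobs}. For sporadic tasks on a multiprocessor, the comparison scheduler does not know future releases. If it is given those too, our upper bounds on $M$ identical processors grow by at most a factor $2-1/M$. Indeed, global EDF at speed $2-1/M$ schedules every job sequence that is feasible at unit speed \cite{pstw}, so it can serve as each $S_k$.

One instance yields all our two-level lower bounds.

\begin{lemma}
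\label{lem:instance}
Let $0<t<1$. Take $M$ jobs of criticality 1 with release time 0, $d^1=t$ and $C^1=b$. Take also $M$ jobs of criticality 2 with window $[0,1]$ at both levels and budgets $(a,c)$. If
\[b+a>st\quad\text{and}\quad b+c>s,\]
then no online scheduler is correct on $M$ identical processors of speed $s$.
\end{lemma}
\begin{proof}
Let every job demand its level-1 budget. By Proposition~\ref{prop:complete}, the first $M$ jobs receive $Mb$ units by time $t$. Some job of criticality 2 has therefore received at most $st-b<a$ units by then. Raise its demand to $c$. The schedule up to $t$ does not change, so the job receives at most $st-b+s(1-t)<c$ units by time 1.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $\ell_1,\ell_2\in(0,1]$ and $\lambda\in[0,1)$ violate (\ref{eq:test}). For every $M$, some IMC job set on $M$ identical processors retains $\lambda$, has projections schedulable at speeds $\ell_1$ and $\ell_2$, and has no correct online scheduler at unit speed.
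\end{theorem}
\begin{proof}
Choose $t\in(0,\ell_1)$ so close to $\ell_1$ that $\ell_2+(1-\lambda)\ell_1t>1$. In Lemma~\ref{lem:instance}, put $s=1$ and
\[b=\ell_1t,\qquad a=\ell_1(1-t),\qquad c=\ell_2-\lambda b.\]
Give the jobs of criticality 1 the degraded budget $\lambda b$. Then $b+a=\ell_1>t$ and $b+c>1$, which also gives $c>a$.

For the projections, place one job of each kind on each processor, with the earlier deadline first. Level 1 fits exactly at speed $\ell_1$. Level 2 fits at speed $\ell_2$, because $\lambda b+c=\ell_2$ and $\ell_2>1-(1-\lambda)\ell_1^2\ge\lambda\ell_1$.
\end{proof}

Following \cite{liu16}, we express the speedup factor through two ratios. Ours are bounds for each job, whereas theirs are ratios of total utilizations.

\begin{theorem}
\label{thm:speedup}
Let $\alpha,\lambda\in[0,1)$. Consider two-level IMC workloads in which every job has $C_i^1\ge\alpha C_i^2$ and $C_i^2\ge\lambda C_i^1$. On every convex platform, \blend\ attains the speedup factor
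\[
\Phi(\alpha,\lambda)=\min\left\{\frac{1+\sqrt{5-4\lambda}}2,\ \frac{2-\alpha-\lambda}{1-\alpha\lambda}\right\}.
\]
For every $M$, this factor is optimal for finite job sets on $M$ identical processors.
\end{theorem}
\begin{proof}
Call the first term $\varphi_\lambda$. It solves $s^2=s+1-\lambda$. Relative to a platform of speed $\varphi_\lambda$, we have $\ell_1=\ell_2=1/\varphi_\lambda$, so (\ref{eq:test}) holds with equality.

For the second term, use the same weights in both modes:
\[w_1=\frac{1-\lambda}{1-\alpha\lambda},\qquad w_2=\frac{1-\alpha}{1-\alpha\lambda}.\]
They satisfy $w_1+\lambda w_2=\alpha w_1+w_2=1$. Each job is thus offered $w_1C_i^1+w_2C_i^2\ge\max(C_i^1,C_i^2)$ in its window. The speed $w_1+w_2$ equals the second term.

For the lower bound, let $t=\min\{1/\varphi_\lambda,w_2\}$. Use Lemma~\ref{lem:instance} with $b=t$, $a=1-t$ and $c=1-\lambda t$, and with degraded budget $\lambda t$. Both projections are schedulable at unit speed, and $a\ge\alpha c$ because $t\le w_2$. The lemma excludes every speed below $\min\{1/t,\ 1+(1-\lambda)t\}$. Since $t\le1/\varphi_\lambda$, this minimum is $1+(1-\lambda)t=\Phi(\alpha,\lambda)$.
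\end{proof}

\begin{table}[h]
\centering
\caption{The optimal speedup factor $\Phi(\alpha,\lambda)$}
\label{tab:phi}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$ & $\alpha\le0.3$ & $\alpha=0.5$ & $\alpha=0.7$ & $\alpha=0.9$\\\hline
0 & 1.618 & 1.500 & 1.300 & 1.100\\\hline
0.3 & 1.475 & 1.412 & 1.266 & 1.096\\\hline
0.5 & 1.366 & 1.333 & 1.231 & 1.091\\\hline
0.7 & 1.242 & 1.231 & 1.176 & 1.081\\\hline
0.9 & 1.092 & 1.091 & 1.081 & 1.053\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:phi} lists some values. The formula has two consequences.
\begin{itemize}
\item The factor decreases in $\lambda$. Once each mode fits on the platform, keeping more service makes the transition cheaper. Cancellation is the worst case.
\item When the second term is the minimum, changing the weights at the switch does not improve the worst case.
\end{itemize}

\section{Extension to Multiple Criticality Levels}
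\label{sec:levels}

Define $s_1=1$, and let $s_m>0$ solve
\begin{equation}
\label{eq:rec}
s_m=s_{m-1}+1/s_m .
\end{equation}
Thus $s_2=\varphi$, $s_3\approx2.095$, $s_4\approx2.496$ and $s_5\approx2.847$.

\begin{theorem}
\label{thm:levels}
Let $f_L$ be the optimal speedup factor for the class of all $L$-level workloads on all convex platforms, where $L\ge2$. Then
\[\sqrt{2L}-1\le s_L\le f_L\le\sqrt{2L}+\ln L+\tfrac12 .\]
Moreover, $f_2=s_2$ and $f_3=s_3$. The upper bounds are attained by \blend. The lower bound holds already for classical finite job sets on static platforms.
\end{theorem}
\begin{proof}
Write $H_n=1+\frac12+\dots+\frac1n$.

\textbf{Upper bound.} Let $n_1,n_2,\dots$ be the sequence $1,2,2,3,3,3,\dots$, in which $n$ occurs $n$ times. Both $n_m$ and $m-n_m$ are nonnegative and nondecreasing. Set
\[
A_{kj}=\begin{cases}
1/\min\{j-k+1,\ n_j\}&\text{if }j\ge k,\\
1&\text{if }k-n_k<j<k,\\
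0&\text{otherwise.}
\end{cases}
\]
For mode $m$, take $\omega_j=1$ if $m-n_m<j\le m$, and $\omega_j=0$ otherwise. Then $\Omega_k=\min\{m-k+1,n_m\}\ge1$. Consider $j$ with $\omega_j=1$. If $j\ge k$, then $\Omega_k\ge\min\{j-k+1,n_j\}$. If $j<k$, then $j>m-n_m\ge k-n_k$, so $A_{kj}=1$. In both cases (\ref{eq:cert}) holds, and \blend\ is correct by Lemma~\ref{lem:key}.

Put $n=n_L$. For $j\ge k$,
\[A_{kj}\le\frac1{n_j}+\max\Big\{0,\ \frac1{j-k+1}-\frac1n\Big\}.\]
The first terms sum to at most $n-n_k+1$, since each value from $n_k$ to $n$ contributes at most 1. The second terms sum to at most $H_n-1$. The entries with $j<k$ sum to $n_k-1$. Each row sum is therefore at most $n+H_n-1\le n+\ln L$. Finally, $n(n-1)\le2L-2$ gives $n\le\sqrt{2L}+\frac12$.

\textbf{Two and three levels.} Theorem~\ref{thm:test} with $\lambda=0$ gives $f_2\le\varphi$. For $L=3$, take
\[
A=\begin{pmatrix}1&1/\varphi&1/s_3\\ 1/\varphi&1&1/s_3\\ 0&s_3-1&1\end{pmatrix}.
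\]
Each row sums to $s_3$. For $m=1,2,3$, condition (\ref{eq:cert}) holds with $\omega=(1)$, $(1/\varphi,1)$ and $(0,s_3-1,1)$, respectively. The last case uses $s_3/\varphi\ge s_3-1$.

\textbf{Lower bound.} Appendix~I proves $f_L\ge s_L$. By (\ref{eq:rec}), $s_m^2=s_{m-1}^2+2-1/s_m^2$. This gives first $s_m^2\ge m$, and then $s_L^2\ge2L-H_L$. The Cauchy--Schwarz inequality gives $H_L\le\sqrt{2L}$. Hence $s_L\ge\sqrt{2L}-H_L/\sqrt{2L}\ge\sqrt{2L}-1$.
\end{proof}

For small $L\ge4$, geometric weights do better than the general matrix above. Let $s$ solve $s^L=(1+s)^{L-1}$ and put $z=1+1/s$. Take $A_{kj}=z^{k-j}$ for $j\ge k$, and $A_{kj}=z^{k-j-1}/s$ for $j<k$. Then (\ref{eq:cert}) holds with $\Omega_k=z^{m-k}$, and row $k$ sums to $s+z^{k-1}-sz^{k-L}=s$. So the uniprocessor bound of OCBP holds on every convex platform. In particular, $f_4<2.64$ and $f_5<3.09$.

The platform in Appendix~I is built for the proof. The order $\sqrt L$ is also needed on identical processors whose availability follows a known timetable.

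\begin{proposition}
\label{prop:timetable}
For $L$-level job sets on identical processors whose number varies with time, the optimal speedup factor is at least $\sqrt L$.
\end{proposition}
\begin{proof}
Let $L\ge2$ and $\eps=1/(\sqrt L+1)$. One processor is available in $[0,1)$, and $L$ are available in $[1,1+\eps]$. Job $J_1$ has criticality 1, window $[0,1]$ and budget 1. For $m\ge2$, job $J_m$ has criticality $m$ and window $[0,1+\eps]$. Its budget is $\eps$ below level $m$ and 1 at level $m$. All degraded budgets are zero. Projection $k$ is scheduled by running $J_k$ first and then the jobs $J_m$, $m>k$, in parallel.

Let $s<\sqrt L$, and let all jobs demand their level-1 budgets. By time 1, some $J_m$ with $m\ge2$ has received at most $(s-1)/(L-1)<\eps$. Raise its demand to 1. It then receives less than $\eps+s\eps<1$ by its deadline.
\end{proof}

\section{Extension to Elastic Mixed-Criticality Model}
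\label{sec:elastic}

Theorem~\ref{thm:test} with $\lambda=0$ and Theorem~\ref{thm:levels} allow arbitrary deadline extensions. A bounded extension can already cost as much as cancellation.

\begin{proposition}
Consider two-level job sets in which each job of criticality 1 keeps its full budget and has its relative deadline multiplied by $\varphi^2$ in mode 2. For every $M$, the optimal speedup factor on $M$ identical processors is $\varphi$.
\end{proposition}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:test}. For the lower bound, use Lemma~\ref{lem:instance} with $b=t=1/\varphi$, $a=1-t$ and $c=1$. The extended deadline is $\varphi^2t=1+t$. So the level-2 projection is scheduled by running the jobs of criticality 2 first. The lemma excludes every $s<\varphi$.
\end{proof}

Dividing budgets by $\varphi^2$ costs only $\Phi(0,\varphi^{-2})\approx1.432$. With arbitrary windows, the two forms of degradation are therefore not interchangeable.

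The EMC model of \cite{su13,liu16} also stretches periods, which our workload model excludes. For implicit deadlines this is harmless, because the per-level schedules can use constant rates. Let a task of criticality 1 change from $(C_i^1,T_i^1)$ to $(C_i^2,T_i^2)$, where $C_i^2\le C_i^1$ and $T_i^2\ge T_i^1$. A job pending at the switch gets the deadline $r_i+T_i^2$. Tasks of criticality 2 keep their periods. Let $u^k$ be the vector of utilizations $C_i^k/T_i^k$. The next statement carries the bound of \cite{mcf,bbg,pathan} over to this setting.

\begin{proposition}
For two-level implicit-deadline tasks on a static convex platform $P$ with $u^1,u^2\in P$, speed $4/3$ suffices.
\end{proposition}
\begin{proof}
Use the rates $u^1+u^2/3$ in mode 1 and $4u^2/3$ in mode 2. A task of criticality 1 gets at least $u_i^1$ in mode 1 and at least $u_i^2$ at all times, so it is served. For a task of criticality 2, put $\rho=u_i^1/u_i^2\le1$. Its rate does not fall at the switch, and any work beyond $C_i^1$ is done in mode 2. The fraction of its period that a job needs is thus at most
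\[\frac{\rho}{\rho+1/3}+\frac{3(1-\rho)}4=1-\frac{(3\rho-1)^2}{4(3\rho+1)}\le1.\qedhere\]
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

For independent jobs on a convex platform, the modes of an MC system can be designed separately and then combined by a fixed matrix of weights. For two levels, this attains the optimal speedup factor on every number of identical processors, for every retained budget fraction. For $L$ levels, it attains the optimal factor over all convex platforms up to an additive $O(\log L)$, and exactly when $L=3$.

We have not determined the optimal factor for $L\ge3$ on a fixed set of identical processors, where it may be much smaller. Precedence constraints, preemption costs, and stretched periods combined with constrained deadlines are also outside our results.

\section*{Appendix I}

\begin{lemma}
For $L\ge2$ and $0<s<s_L$, there is a classical $L$-level job set on a static convex platform whose projections are schedulable at unit speed, but which has no correct online scheduler at speed $s$.
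\end{lemma}
\begin{proof}
Put $\eps_m=1/s_m$ and $\gamma=s_L-s$. By (\ref{eq:rec}), $\sum_{j>m}\eps_j=s_L-s_m$. Choose an integer $N\ge2$ so large that $\delta=(1+s)/N$ satisfies
\begin{equation}
\label{eq:N}
s/N\le\eps_L(\gamma-\delta s_L).
\end{equation}
In particular, $\gamma>\delta s_L$.

\textbf{Jobs.} The interval $[0,1)$ is the \emph{cell} of depth 0. Divide each cell into $N^2$ equal child cells, down to depth $(L-1)N$. A child $I$ is \emph{regular} if it is not among the first $N$ children of its parent. For a regular cell, let $I^-$ be the union of the $N$ siblings just before it. There are two kinds of jobs.
\begin{itemize}
\item For each cell $I$ and each $m\ge1$, job $K_{I,m}$ has criticality $m$ and window $I$. Its budget is $|I|$ at level $m$ and zero at all other levels.
\item For each regular cell $I$ and each $m\ge2$, job $J_{I,m}$ has criticality $m$ and window $I^-\cup I$. Its budget is $\eps_m$ below level $m$, 1 at level $m$, and zero above.
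\end{itemize}

\textbf{Platform.} For each deepest cell $u$ and each level $k$, the vector $v(u,k)$ gives
\begin{itemize}
\item rate 1 to every $K_{I,k}$,
\item rate $1/|I^-|$ to every $J_{I,k}$ with $u\subseteq I^-$,
\item rate $\eps_m/|I|$ to every $J_{I,m}$ with $m>k$ and $u\subseteq I$,
\end{itemize}
and rate zero to all other jobs. Let $P$ consist of the nonnegative vectors dominated by a convex combination of these. Projection $k$ is scheduled at unit speed by using $v(u,k)$ during $u$.

Suppose that a correct online scheduler of speed $s$ exists. In each behavior, fix measurable weights $w_t(u,k)\ge0$ of total at most $s$ such that $\sum_{u,k}w_t(u,k)v(u,k)$ dominates its rate vector at time $t$. The cell $u$ need not contain $t$. For an interval $Q$, let
\[W_k(Q)=\int_Q\sum_uw_t(u,k)\,dt,\]
so that $\sum_kW_k(Q)\le s|Q|$. Call a behavior \emph{full} if every $J_{I,m}$ demands at least $\eps_m$.

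\textbf{Claim.} \emph{Let $2\le m\le L$. In every full behavior of level at most $m-1$, every cell $Q$ of depth at most $(m-2)N$ satisfies}
\[W_m(Q)\ge(1-\delta)\eps_m|Q|.\]

We use downward induction on $m$. Fix the behavior and $Q$. Let $\mathcal I$ be the set of regular cells in $Q$ that lie between 1 and $N$ depths below it. Their depths are at most $(m-1)N$.

We first show that, for $I\in\mathcal I$, job $J_{I,m}$ receives $\eps_m$ before $I$ begins. Suppose it does not. Raise its demand to 1 and the demand of $K_{I,m}$ to $|I|$. The schedule before $I$ does not change. The new behavior is full and has level at most $m$. In it, $W_j(I)\ge(1-\delta)\eps_j|I|$ for all $j>m$ by induction; there is no such $j$ when $m=L$. Also $W_m(I)\ge|I|$, because $K_{I,m}$ must complete. Therefore
\begin{align*}
\frac1{|I|}\sum_{k<m}W_k(I)&\le s-1-(1-\delta)(s_L-s_m)\\
&\le s_m-1-(\gamma-\delta s_L).
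\end{align*}
During $I$, the vectors of level below $m$ give $J_{I,m}$ at most $\eps_m$ times this quantity. Those of level $m$ give it at most $s|I|/|I^-|=s/N$, and the others give it nothing. Its total execution is thus less than
\[\eps_m+\eps_m\big(s_m-1-(\gamma-\delta s_L)\big)+s/N\le1,\]
by (\ref{eq:N}) and $\eps_m\ge\eps_L$. This contradicts Proposition~\ref{prop:complete}.

Return to the original behavior, and put
\[X(I)=\int_{I^-}\sum_{u\subseteq I}\sum_kw_t(u,k)\,dt .\]
Since $J_{I,m}$ receives $\eps_m$ during $I^-$, we have
\begin{equation}
\label{eq:cell}
\eps_m|I|\le W_m(I^-)/N+\eps_mX(I).
\end{equation}
Sum (\ref{eq:cell}) over $\mathcal I$. At each of the $N$ depths, the regular cells cover a fraction $1-1/N$ of $Q$. So the left side sums to $\eps_m(N-1)|Q|$. At each depth, a time lies in at most $N$ of the sets $I^-$. So the first terms on the right sum to at most $NW_m(Q)$. A pair $(t,u)$ contributes to $X(I)$ only if $I$ is the cell containing $u$ at the first depth that separates $u$ from $t$. Hence $\sum_IX(I)\le s|Q|$. Together these give
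\[NW_m(Q)\ge\eps_m(N-1-s)|Q|,\]
which proves the claim.

Finally, let every job demand its level-1 budget, and take $Q=[0,1)$. Job $K_{Q,1}$ forces $W_1(Q)\ge1$. The claim then yields
\[s\ge1+(1-\delta)(s_L-1)\ge s_L-\delta s_L>s,\]
a contradiction.
\end{proof}

\section*{Appendix II}

This appendix concerns two-level implicit-deadline IMC tasks on one unit-speed processor. In the notation of Section~\ref{sec:example}, put
\begin{align*}
h&=U_{HI}^{LO},& g&=U_{HI}^{HI}-h,\\
q&=U_{LO}^{HI},& o&=U_{LO}^{LO}-q .
\end{align*}
Subscripts denote the corresponding quantities for one task. We assume $g<1$.

\begin{theorem}
\label{thm:edfvd}
EDF-VD with $x=1-g$ is correct if
\begin{equation}
\label{eq:fixed}
h+q\le(1-g)(1-o).
\end{equation}
Conversely, if $h,g,q,o>0$ violate (\ref{eq:fixed}), then for every $x\in(0,1]$ EDF-VD with factor $x$ fails on some task set with these four values.
\end{theorem}
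\begin{proof}
\textbf{Sufficiency.} Condition (\ref{eq:fixed}) says $xo+q+h\le x$. It implies $o+q+h/x\le1$ and $q+h+g\le1$. Call the deadline used before the switch the \emph{scheduling deadline}. The first inequality is the EDF density test, so all scheduling deadlines are met until the switch.

Suppose that the switch occurs at $t_s$ and the first miss at $D>t_s$. Call a job \emph{urgent} if its real deadline is at most $D$. Urgent jobs run throughout $[t_s,D]$. Otherwise, jobs released after the switch would cause the miss on their own, contradicting $q+h+g\le1$.

Let $a$ be the earliest release time of an urgent HI job pending at $t_s$, or $a=t_s$ if there is none. Put $v=a+x(D-a)$. Let $t_v\le t_s$ be the earliest time such that jobs with scheduling deadline at most $v$ run throughout $[t_v,t_s)$. Define $t_0$ in the same way with $D$ in place of $v$. The job defining $a$ has scheduling deadline at most $v$, so $t_0\le t_v\le a$. By minimality, jobs that run in $[t_v,t_s)$ are released no earlier than $t_v$. Likewise, jobs that run in $[t_0,D]$ or miss at $D$ are released no earlier than $t_0$.

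Put $F=t_v-t_0$, $B=a-t_v$ and $E=D-a$. Charge $x$ for each unit executed in $[t_0,t_v)$. Charge 1 for each unit executed in $[t_v,D]$ or missed at $D$. The total charge exceeds $xF+B+E$. We now bound it task by task.

\emph{LO task $i$.} Its charged jobs have disjoint windows in $[t_0,D]$ and are of three types.
\begin{enumerate}
\item A job charged after $t_s$ costs at most $q_iT_i$ in total.
\item Any other job that runs in $[t_v,t_s)$ has its window in $[t_v,v]$ and costs at most $(o_i+q_i)T_i$.
\item Each remaining job runs only before $t_v$ and costs at most $(xo_i+q_i)T_i$.
\end{enumerate}
If there is no job of type 2, the coefficient of $o_i$ is at most $x(F+B+E)$. Otherwise, let $r\ge t_v$ be the first release of type 2. All windows of type 3 end by $r$, so the coefficient is at most $x(r-t_0)+v-r\le xF+B+xE$. In both cases the task costs at most
\[(xo_i+q_i)(F+E)+(o_i+q_i)B.\]

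\emph{HI task $i$.} Work beyond $C_i^{LO}$ belongs to jobs with windows in $[a,D]$, so it costs at most $g_iE$. Consider the remaining work. Suppose first that nothing is charged from $t_v$ on. If there are $n\ge1$ charged jobs, then $(n-1)T_i+xT_i\le D-t_0$. They cost at most $xnh_iT_i\le h_i(D-t_0)$.

Otherwise, let $r$ be the release time of the first job charged from $t_v$ on. Then $r\ge t_v$, and earlier jobs cost at most $h_i(r-t_0)$. Every charged job released from $r$ on is urgent or has scheduling deadline at most $v$. Its real deadline is thus at most
\[t_v+(v-t_v)/x=D+(1/x-1)B.\]
In both cases the task costs at most
\[h_i(F+E)+h_iB/x+g_iE.\]

Summing over all tasks bounds the total charge by
\begin{multline*}
(xo+q+h)(F+E)+(o+q+h/x)B+gE\\
\le x(F+E)+B+gE=xF+B+E,
\end{multline*}
a contradiction.

\textbf{Necessity.} Let $\eta>0$ be small. We describe a task by its LO utilization, its HI utilization and its period. All jobs have their maximum demand.

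Suppose $x\le1-g$. At time 0, release one job each of the LO tasks $(o,0,1-\eta)$ and $(q,q,1)$ and of the HI task $(h-\eta,h-\eta,(1-\eta)/x)$. The second LO job cannot start before
\[t_\eta=(1-\eta)\big(o+(h-\eta)/x\big).\]
From $t_\eta$ on, release the HI task $(\eta,\eta+g,\eta)$ periodically. Correctness requires $q\le(1-g)\max\{0,1-t_\eta\}+\eta$. As $\eta\to0$, the right side tends to at most $\max\{0,(1-g)(1-o)-h\}$, which is less than $q$.

Suppose $x>1-g$. At time 0, release one job each of the LO task $(o,0,x-\eta)$ and the HI task $(h,h+g,1)$. Release the LO task $(q,q,\eta)$ periodically. The first job completes before the HI job starts. Correctness therefore requires $o(x-\eta)+q(1-\eta)+h+g\le1$. This fails for small $\eta$.
\end{proof}

If the total utilization is at most $3/4$ in each mode, then
\[(1-g)(1-o)\ge\big(\tfrac14+h+q\big)^2\ge h+q.\]
So EDF-VD keeps the speedup bound $4/3$ when $x=1-g$.

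Condition (\ref{eq:liu}) is valid for a fluid scheduler of the kind used in \cite{bbg}. With $\sigma_1=1-o-q$ and $\sigma_2=1-q$, its interval is nonempty exactly when $h/\sigma_1+g/\sigma_2\le1$. Run each LO task at its current utilization. Give HI task $i$ the share $\theta_i=h_i/\sigma_1+g_i/\sigma_2$ of the remaining capacity, which is $\sigma_1$ before the switch and $\sigma_2\ge\sigma_1$ after it. A job of this task then finishes within time $h_iT_i/(\theta_i\sigma_1)+g_iT_i/(\theta_i\sigma_2)=T_i$. The speedup function derived from (\ref{eq:liu}) in \cite{liu16} therefore applies to this scheduler.

\end{document}
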